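# Pricing for Viral Advertising with the Optimal Value-Oracle Ratio of Each Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser divides a budget among the users of a social network. Each user accepts with a probability that is concave in the offered price, and those who accept start a cascade. Zhang, Qian, Li and Lu proved that greedy pricing achieves the ratio $1-1/e$. This is a worst case over all *markets*, that is, over all lists of acceptance curves and all budgets.

We attach a ratio $\rho(I)>1-1/e$ to each individual market $I$ with concave curves. One randomized algorithm achieves $\rho(I)-\epsilon$ in every such market, for every monotone submodular influence function, in time $C(\epsilon)\,\mathrm{poly}(n)$. The ratio is optimal in the value-oracle model: on large populations made of copies of $I$, even an algorithm designed for $I$ needs exponentially many queries to achieve $\rho(I)+\epsilon$. We also evaluate $\rho(I)$ exactly for a range of markets that mix different power curves. The constant $C(\epsilon)$ is very large, so the algorithm is of theoretical interest.

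**Keywords:** Viral advertising · Submodular maximization · Approximation thresholds

## 1 Introduction

A viral campaign has to pay its initial adopters, and a user who is offered a payment may refuse it. Zhang et al. [17] model this by a concave acceptance curve for each user. Their main theorem states that handing out equal pieces of the budget greedily achieves $1-1/e$ of the best allocation of those pieces.

No larger constant holds for all markets, because linear curves and a small budget encode submodular maximization under a cardinality constraint [11]. An advertiser, however, faces one market and knows it. Some users respond to small payments, others respond almost linearly, and the budget reaches a certain share of them. We ask for the best guarantee available with exactly these curves, in these proportions, at this budget.

### 1.1 Our Results

Influence functions are monotone and submodular throughout.

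- **The optimal ratio of each market.** We define $\rho(I)$ by a variational formula. A single algorithm achieves $\rho(I)-\epsilon$ against the continuous optimum for arbitrary concave curves (Theorem 2). Its running time is $C(\epsilon)\,\mathrm{poly}(n)$, whatever the curves and the budget. Achieving $\rho(I)+\epsilon$ on large replicas of $I$ takes exponentially many value queries (Theorem 1).
- **Explicit values.** Every market has $\rho(I)>1-1/e$ (Corollary 1). For power curves with user-dependent exponents in $[1/2,1]$, Theorem 3 gives the exact value under a checkable condition. The value changes with both the budget and the mixture of users.
- **Curves that are not concave.** Both bounds extend to step curves whose jumps occur at prices that are small compared with the budget (Corollary 2).

The algorithm applies to the Coverage, Independent Cascade (IC) and Linear Threshold (LT) models. The lower bound concerns general submodular influence given by an oracle. It does not exclude better ratios on explicitly given networks.

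### 1.2 Related Work

Kempe et al. [9] introduced influence maximization with general marketing strategies. Later algorithms for this setting [4,5] and for the integer lattice [15] guarantee $1-1/e-\epsilon$. Recent work on seed selection improves the running time [14,18]. When a fraction $c$ of the elements may be selected, measured continuous greedy [6] achieves $1-(1-c)^{1/c}$. Filmus et al. [7] prove this tight when $1/c$ is an integer, and Kuhnle [10] reports a tightness result of Feldman and Kuhnle. This is the case of linear curves, for which we claim no new formula.

Our lower bound follows Vondrák's symmetry-gap method [16], and Lemma 1 is an error-tolerant form of his smoothing lemma. The closest work in method is the preprint [20]. It uses first-order balance and linear programming duality to characterize the worst-case threshold for nonnegative DR-submodular maximization under down-closed convex constraints. We use both ideas, but must match a separate threshold for each market, whose curves may all differ and may vary over arbitrarily many price scales.

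Grouping variables into finitely many types follows Raghavendra and Steurer [13]. Our choice of scale is a pigeonhole argument of the kind used for strong regularity [2]. Passing linear upper bounds to an online learner is in the spirit of Pedramfar and Aggarwal [12].

## 2 Preliminaries

### 2.1 Pricing Model

User $i\in\{1,\dots,n\}$ accepts price $p_i\ge0$ with probability $F_i(p_i)$, independently of the others. Except in Corollary 2, each $F_i:[0,\infty)\to[0,1]$ is continuous, nondecreasing, concave and not identically zero.

A *market* is $I=(F_1,\dots,F_n;B)$ with $B>0$. Prices are *feasible* if $\sum_ip_i\le B$. The *replica* $I^r$ has $r$ copies of each user and budget $rB$.

### 2.2 Information Diffusion Models

A set $S$ of initial adopters has influence $\sigma(S)$, where $\sigma$ is monotone and submodular, $\sigma(\emptyset)=0$ and $\sigma\not\equiv0$. This includes the Coverage, IC and LT models [9,17]. A query to $\sigma$ or $F_i$, and an arithmetic operation on reals, each take one step. The influence function of a replica is arbitrary and need not treat copies alike.

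### 2.3 Problem and Optimization Objective

Let $G(x)=\mathbb E\,\sigma(S)$, where $S$ contains each $i$ independently with probability $x_i$. We maximize $f(p)=G(F(p))$ over feasible $p$, where $F(p)=(F_i(p_i))_i$. The optimum is $OPT$.

Call a nonnegative $C^2$ function on a box with corner $0$, or on the nonnegative orthant, *DR* if its first derivatives are nonnegative and all its second derivatives are nonpositive. The function $G$ is DR [3]. The property survives nonnegative linear substitutions. It also survives applying nonnegative concave nondecreasing $C^2$ functions to the variables or to the value.

Concavity along nonnegative directions gives, for $0\le\kappa\le1$ and $x^0\le x$,

$$H(\kappa x)\ge\kappa H(x),\qquad \langle x,\nabla H(x)\rangle\le H(x),\tag{1}$$

$$H(x')\le H(x)+\langle\nabla H(x^0),(x'-x)_+\rangle.\tag{2}$$

In particular $f(\kappa p)\ge\kappa f(p)$.

We call the columns of an array $u$ *labels*. Let $\bar u$ replace each entry by the mean of its row, and call $u$ *level* if $u=\bar u$. For a vector $z$, let $[z]$ be the level array with row values $z_i$.

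**Definition 1.** A *landscape* for $I$ consists of an integer $Q\ge1$, planted prices $q_{ij}\ge0$ with $\frac1Q\sum_{i,j}q_{ij}\le B$, and a DR function $H$ on $[0,1]^{n\times Q}$. We require $H$ to be *balanced*: $\nabla H(u)$ is level whenever $u$ is level. The *gap* of the landscape is

$$\frac{\max_{p\text{ feasible}}H([F(p)])}{H\big((F_i(q_{ij}))_{i,j}\big)},$$

where the denominator, called the *planted value*, must be positive. Let $\rho(I)$ be the infimum of the gaps of all landscapes for all replicas of $I$.

Labels represent hidden classes of copies of a user. Balance says that marginal gains at level points do not reveal them. By definition, $\rho(I^r)\ge\rho(I)$.

**Hardness.** We first strengthen balance to local independence of the labels. For later use we allow extra variables $t$, which may be absent. A DR function $H(u,t)$ on a box $[0,R]^d$ is *$L$-regular* if:

- $H(0)\le1$;
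- its first derivatives are at most $L$;
- every second derivative involving a $u$-variable is at least $-L$.

Write $\partial_{kj}=\partial/\partial u_{kj}$.

**Lemma 1.** *For $d,R,L\ge1$ and $\epsilon'>0$ there is $\eta\in(0,\epsilon']$ with the following property. Let $H$ be $L$-regular in at most $d$ variables, with $|\partial_{kj}H-\partial_{kj'}H|\le\eta$ at all points $([z],0)$. Then there is a DR function $\tilde H$, with $\tilde H(0)=H(0)$, such that:*

- *its value and first derivatives are within $\epsilon'$ of those of $H$;*
- *$\tilde H(u,0)=\tilde H(\bar u,0)$ whenever $\|u-\bar u\|_2\le\eta$.*

*If $H$ is $C^3$, the $C^3$ norm of $\tilde H$ is bounded in terms of that of $H$ and the parameters.*

*Proof.* Constants in $O(\cdot)$ depend on $d,R,L$. Put $r=\|(u-\bar u,t)\|_2$ and $E(u,t)=H(\bar u,t)-H(u,t)$. Compare $u$-derivatives with those at $(\bar u,0)$, and $t$-derivatives at $(u,t)$ with those at $(\bar u,t)$. This gives $\|\nabla E\|=O(\eta+r)$. Since $E(\bar u,0)=0$, also $|E|=O((\eta+r)r)$.

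Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\kappa>0$ set

$$\eta=\kappa e^{-1/\kappa},\qquad \varphi=\zeta(\kappa\ln(r/\eta)).$$

Then $\varphi=1$ for $r\le\eta$ and $\varphi=0$ for $r\ge\kappa$. In between, $\|\nabla\varphi\|=O(\kappa/r)$ and $\|\nabla^2\varphi\|=O(\kappa/r^2)$.

The nonnegative function $H+\varphi E$ is therefore $O(\kappa)$-close to $H$ in value and gradient. Its Hessian is a convex combination of the Hessians of the DR functions $H(u,t)$ and $H(\bar u,t)$, plus

$$\nabla\varphi\,\nabla E^{\mathsf T}+\nabla E\,\nabla\varphi^{\mathsf T}+E\,\nabla^2\varphi=O(\kappa).$$

Let $\Sigma_0$ be the sum of all variables. Adding $C\kappa(2dR\Sigma_0-\Sigma_0^2/2)$, for a large constant $C$, restores the signs of all first and second derivatives. Take $\kappa$ small enough. The last assertion holds because $\varphi$ is smooth and independent of $H$. □

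**Theorem 1.** *For every market $I$ and $\epsilon>0$ there is $c>0$ such that, for infinitely many $r$, no randomized algorithm making at most $e^{cr}$ queries achieves expected spread $(\rho(I)+\epsilon)OPT$ on $I^r$ for every monotone submodular $\sigma$.*

*Proof.* Assume $\rho(I)+\epsilon\le1$, as otherwise there is nothing to prove. Take a landscape of gap $g<\rho(I)+\epsilon/2$, and rename its replica $I$. Subtract $H(0)$, which does not increase a gap below one, and scale the planted value to $1$. Apply Lemma 1 with $\epsilon'=\epsilon/10$.

Let $r$ be a large multiple of $Q$. Split the copies of each user uniformly at random into $Q$ equal groups. Let $u(S)_{ij}$ be the fraction of group $(i,j)$ that lies in $S$. Put

$$\sigma(S)=\tilde H(u(S)),\qquad \sigma_0(S)=\tilde H\big(\overline{u(S)}\big).$$

Both functions are monotone and submodular, and $\sigma_0$ does not depend on the partition. Offering $q_{ij}$ to group $(i,j)$ is feasible, so the law of large numbers gives $OPT\ge1-\epsilon'-o(1)$.

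For fixed $S$, Hoeffding's inequality for sampling without replacement [8] gives $\|u(S)-\overline{u(S)}\|_2\le\eta$ except with probability $e^{-2cr}$, for some $c>0$. Within this distance $\sigma(S)=\sigma_0(S)$. By a union bound over the queries made on $\sigma_0$, the algorithm returns the same prices on $\sigma$ as on $\sigma_0$ with probability $1-o(1)$.

The prices returned on $\sigma_0$, and the set of users who accept them, are independent of the partition. Let $p_i$ be the mean price of the copies of $i$. Then $p$ is feasible for $I$. By concavity, the mean acceptance probability of these copies is at most $F_i(p_i)$. The expected spread is therefore at most $g+\epsilon'+o(1)$, which is less than $(\rho(I)+\epsilon)OPT$ for large $r$. □

## 3 A Continuous Process

Before constructing the algorithm, we bound $\rho(I)$ from below. Given planted prices $q_{ij}$, consider the process

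$$x_i(0)=0,\qquad \dot x_i=\frac1Q\sum_j\big(F_i(q_{ij})-x_i\big)_+ .\tag{3}$$

**Lemma 2.** *If some feasible $p$ has $F(p)\ge x(T)$, then every landscape with these planted prices has gap at least $1-e^{-T}$.*

*Proof.* Let $w_{ij}=F_i(q_{ij})$. By balance and (2),

$$\frac{d}{dt}H([x])=\sum_{i,j}\partial_{ij}H([x])\,(w_{ij}-x_i)_+\ge H(w)-H([x]).$$

Hence $H([x(T)])\ge(1-e^{-T})H(w)$. □

The next bound adapts the density argument of [6,7].

**Corollary 1.** *If some feasible $p^0$ has $F_i(p_i^0)\ge a\in(0,1)$ for all $i$, then $\rho(I)\ge1-(1-a)^{1/a}$. In particular, every market has $\rho(I)>1-1/e$.*

*Proof.* The hypothesis passes to replicas. Let $b_i$ be the mean planted price of $i$. Since $(v-x)_+\le v(1-x)$ for $v,x\in[0,1]$, concavity gives $x_i(T)\le1-e^{-TF_i(b_i)}$.

Take $T=-\ln(1-a)/a$. The tangent at $v=a$ gives $1-e^{-Tv}\le\kappa v+(1-\kappa)a$, where $\kappa=T(1-a)\in(0,1)$. So Lemma 2 applies with $p=\kappa b+(1-\kappa)p^0$. For the last claim take $p_i^0=B/n$. □

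## 4 Pricing Strategies for Every Market

Fix $\epsilon\le1/100$ with $1/\epsilon$ an integer. Constants in $O(\epsilon)$ are absolute. Let $P$ be the set of positive multiples of $\epsilon B/n$ up to $B$. Let $Y$ be the polytope of tuples $y=(y_i)$ of distributions on $P$ whose means sum to at most $B$.

The algorithm maintains $y\in Y$ as a guess at the optimal prices. From $y$ it builds a constant number of candidate price vectors and a separable upper bound on $f$. The mean of that bound under $y$ is at most about $1/\rho(I)$ times the value of the best candidate. The bound then tells us how to update $y$.

### 4.1 A Discrete Set of Candidates

Fix $y$. Let $b_i$ be the mean of $y_i$, and put

$$\beta_i=F_i(b_i),\qquad \phi_i(s)=F_i(sb_i)/\beta_i.$$

By concavity, $\min(1,s)\le\phi_i(s)\le\max(1,s)$. Let $A=\{\epsilon,2\epsilon,\dots\}$, and let $\lceil\cdot\rceil_A$ round up into $A$. For $s\in A$ write $\phi_i'(s)=(\phi_i(s+\epsilon)-\phi_i(s))/\epsilon$.

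We use an integer scale $M\ge1$ and a larger integer $M'$. The latter depends only on $\epsilon$ and $M$, and is specified in Section 4.2. User $i$ is *stable* if $\phi_i'(M)-\phi_i'(M')\le\epsilon^3$. We assume that $M$ is *good*, meaning that the unstable users have $\sum b_i\le\epsilon^2B$. Section 4.3 finds a good $M$.

**Model curves.** There are two kinds of users.

- User $i$ is *long* if $\phi_i'(M)\ge\epsilon^2$. Then put $M_i=M$ and $a_i=\phi_i'(M)$.
- Otherwise $i$ is *short*. Then let $M_i$ be the least $s\in A$ with $\phi_i'(s)<\epsilon^2$, and put $a_i=\epsilon^2$.

Let $\hat\phi_i$ agree with $\phi_i$ up to $M_i$ and continue with slope $a_i$. On $A$ it is concave and satisfies $\phi_i(s)\le\hat\phi_i(s)\le2\max(1,s)$. For a stable long user,

$$\phi_i(s)\ge(1-\epsilon)\hat\phi_i(s)\ge(1-\epsilon)a_is\qquad(s\in A,\ s\le M').\tag{4}$$

**Labels and excess.** Put $Q=M/\epsilon$ and $s_i(p)=\lceil p/b_i\rceil_A$. Let $y_i^{-1}$ be the quantile function of $y_i$. Define

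$$s_{ij}=\min\{M_i,\ s_i(y_i^{-1}(j/Q))\}\quad(j<Q),\qquad s_{iQ}=M_i.$$

A price $p$ receives a random label as follows. If $y_i(p)>0$, draw $\xi$ uniformly from $(0,1]$ conditioned on $y_i^{-1}(\xi)=p$, and take $j=\lceil Q\xi\rceil$. Otherwise take $j=Q$. The label always satisfies $s_{ij}\ge\min\{M_i,s_i(p)\}$, and it is uniform when $p\sim y_i$.

For a long user, define

$$\vartheta_i=\lceil\mathbb E_{y_i}(s_i(p)-M)_+\rceil_A,\qquad e_i(p)=(s_i(p)-M)_+/\vartheta_i.$$

For a short user put $\vartheta_i=0$ and $e_i\equiv0$. In both cases the *excess* $e_i$ has $\mathbb E_{y_i}e_i\le1$.

Comparing each quantile with the next quantile interval gives $\frac1Q\sum_js_{ij}\le\mathbb E\min\{M_i,s_i(p)\}+M/Q$. Since $\mathbb E\,s_i(p)\le1+\epsilon$,

$$\frac1Q\sum_js_{ij}+\vartheta_i\le1+3\epsilon.\tag{5}$$

**Types.** Two stable users have the same *type* if:

- they have the same $s_{i1},\dots,s_{iQ}$ and $\vartheta_i$;
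- their numbers $a_i$ and $\hat\phi_i(s)$, for $s\in A$ with $s\le M$, agree after rounding down to powers of $1+\epsilon$.

These numbers lie in $[\epsilon^2,2M]$. So the number of types is at most some $K_0\ge M$ that depends only on $\epsilon$ and $M$, and not on $M'$.

Let $B_k$ be the sum of $b_i$ over type $k$. Let $Z$ contain the unstable users and all types with $B_k<\epsilon^2B/K_0$. Then $\sum_{i\in Z}b_i\le2\epsilon^2B$. Number the remaining types $1,\dots,K$, and let $k(i)$ be the type of $i\notin Z$. Writing $s_{kj}$ and $\vartheta_k$ for the common values, put

$$\psi_k=\min_{i\in k}\hat\phi_i,\qquad w_{kj}=\psi_k(s_{kj}),\qquad \theta_k=\vartheta_k\min_{i\in k}a_i.$$

The function $\psi_k$ is concave on $A$. For $i\in k$ we have $\psi_k\le\hat\phi_i\le(1+\epsilon)\psi_k$ on all of $A$.

**Candidates.** Call $s\in A^K$ *affordable* if $\sum_kB_ks_k\le(1+2\epsilon)B$, and write $\psi(s)=(\psi_k(s_k))_k$. An affordable vector has $s_k\le2K_0/\epsilon^2$, so there are boundedly many. Each gives the feasible candidate

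$$p_i^s=\frac{b_i}{1+6\epsilon}\cdot\begin{cases}s_{k(i)}+2\epsilon,&i\notin Z,\\ 1/\epsilon,&i\in Z.\end{cases}$$

Let $V=\max_sf(p^s)$, which is positive.

### 4.2 A Linear Program

We consider functions of an array $u$ of size $K\times Q$ and a vector $t$ of length $K$. The variable $t_k$ represents the excess of type $k$, that is, rare prices far above the mean. Put $\partial_k=\sum_j\partial_{kj}$ and $\Sigma(u,t)=\sum_{k,j}(u_{kj}+t_k)$. Set

$$d=K_0(Q+1),\qquad R=36QK_0^2/\epsilon^3,\qquad L=\epsilon^{-3},\qquad\epsilon'=\epsilon/R.$$

Then $\Sigma\le\epsilon R/9$ at $(w,\theta)$ and at every point $([\psi(s)],0)$ with $s$ affordable. Take $\eta$ from Lemma 1, and put

$$W=2dLR/\eta,\qquad \gamma=\epsilon/((Q+1)dLW).$$

All further constants are chosen to work for every $K\le K_0$.

A *test at $z$* is one of the linear forms

$$h\mapsto(\partial_{kj}h-\partial_{kj'}h)([z],0),\qquad h\mapsto(\partial_{t_k}h-\partial_kh)([z],0).$$

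Tests of the second kind will only be bounded from above. This is because we have no bound on second derivatives in $t$ alone.

**Lemma 3.** *There is an explicit bounded polytope $\mathcal P$ of $L$-regular polynomials, containing the constant $1$, with the following property. For every $L$-regular $H$, some $h\in\mathcal P$ satisfies $|h-H|\le\gamma$ and $D(h)\le D(H)+(Q+1)\gamma$ for every test $D$.*

*Proof.* For a function $g$ on the grid of mesh $R/N_0$, its Bernstein polynomial is $h(x)=\mathbb E\,g(X)$. Here the coordinates $X_c=\frac R{N_0}\mathrm{Bin}(N_0,x_c/R)$ are independent. First and second derivatives of $h$ are averages of the corresponding difference quotients of $g$, with a factor $1-1/N_0$ for a repeated variable. Impose the inequalities defining regularity on $g$ and its difference quotients. The resulting polynomials form $\mathcal P$.

Now take $g=H$ on the grid. The functions $H$ and $\partial_{kj}H$ are $L$-Lipschitz in each variable. So $h$ and $\partial_{kj}h$ approximate them within $O(dLR/\sqrt{N_0})$.

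At $t=0$, concavity bounds the difference quotient in $t_k$ by $\partial_{t_k}H(\cdot,0)$, which is $L$-Lipschitz in each $u$-variable. Hence $\partial_{t_k}h(u,0)\le\partial_{t_k}H(u,0)+O(dLR/\sqrt{N_0})$. Choose $N_0$ so that these errors are at most $\gamma$. □

The next lemma shows that one-sided tests are enough to hide the excess.

**Lemma 4.** *There is $\delta\in(0,1)$, depending only on $\epsilon$ and $M$, with the following property. If all tests of $h\in\mathcal P$ are at most $\eta$, then there is a DR function $H^*$ on the whole orthant such that:*

*(a) $\min\{h-6\epsilon,2\}\le H^*\le h+7\epsilon$ where $\Sigma\le\epsilon R/9$;*

*(b) $H^*$ is constant where $\Sigma\ge R/2$;*

*(c) $H^*(u,t)=H^*(\bar u+[t],0)$ near every point with $u$ level and all $t_k<\delta$.*

*Proof.* Fix a concave nondecreasing piecewise polynomial $C^2$ function $\chi$ that is the identity on $[0,1-\epsilon]$ and constant on $[1,\infty)$. Put $\chi_a(x)=a\chi(x/a)$. Then

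$$(1-\epsilon)\min(x,a)\le\chi_a(x)\le\min(x,a).\tag{6}$$

Apply Lemma 1 to $h$ and add $4\epsilon'\sum u_{kj}$. Call the result $H_1$. Where $\Sigma\le R$ we have $|H_1-h|\le5\epsilon$. Let $\Delta_k(u)=(\partial_{t_k}H_1-\partial_kH_1)(u,0)$. At level $u$,

$$\Delta_k(u)\le\eta+(Q+1)\epsilon'-4Q\epsilon'\le-\epsilon'.$$

By mollifying $(x+\epsilon'/2)_+$, obtain a smooth $\omega$ with $0\le\omega'\le1$ and $\omega(x)\ge(x+\epsilon'/2)_+$ that vanishes for $x\le-3\epsilon'/4$. Put $v_k=\chi_{2\delta}(t_k)$, so that $0\le v_k'\le1$ and $v_k''\le0$. Where $\Sigma\le R$, define

$$H_2(u,t)=H_1(u,t-v)+H_1(u+[v],0)-H_1(u,0)+\sum_kv_k\,\omega(\Delta_k(u)).$$

Since $\mathcal P$ is bounded, the $C^3$ norm of $H_1$ is bounded in terms of $\epsilon$ and $M$. The same holds for the constants in $O(\delta)$ below. We have $H_2\ge0$ and $|H_2-H_1|=O(\delta)$. Also $\partial_{t_k}H_2\ge0$ and $\partial_{kj}H_2\ge-O(\delta)$. There are three kinds of second derivatives.

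- *Two $u$-variables.* The first term contributes a nonpositive amount. The other terms together contribute $O(\delta)$.

- *The variable $t_k$ and a $u$-variable $c$.* The first term contributes $(1-v_k')\partial_c\partial_{t_k}H_1\le0$. The others contribute
$$v_k'\big((1-\omega')\,\partial_c\partial_kH_1+\omega'\,\partial_c\partial_{t_k}H_1\big)(u,0)+O(\delta)\le O(\delta).$$

- *Two $t$-variables.* All terms containing second derivatives of $H_1$ are nonpositive. For a repeated variable there is also the term
$$v_k''\big(\partial_kH_1(u+[v],0)-\partial_{t_k}H_1(u,t-v)+\omega(\Delta_k(u))\big).$$
The bracket is at least $\omega(\Delta_k)-\Delta_k-O(\delta)\ge\epsilon'/2-O(\delta)$. So this term is nonpositive for small $\delta$.

Let $\Theta=9\Sigma/(R+\Sigma)$. Where $\Sigma\le R$, its first derivatives are at least $9/(4R)$ and its second derivatives are at most $-9/(4R^2)$. For small $\delta$, therefore, $H_2+\Theta$ has the DR signs and $|H_2-H_1|\le\epsilon$.

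Put $H^*=\chi_3(H_2+\Theta)$. Where $\Sigma\ge R/2$ we have $\Theta\ge3$, so $H^*$ is constant there and extends to the orthant. This proves (b). Part (a) follows from $\Theta\le9\Sigma/R$.

Near a point as in (c), $v=t$ and every $\omega(\Delta_k)$ vanishes. Hence, where $H_2$ is defined,

$$H_2(u,t)=H_1(u+[t],0)=H_1(\bar u+[t],0)=H_2(\bar u+[t],0).$$

Since $\Sigma(u,t)=\Sigma(\bar u+[t],0)$, this proves (c). □

We can now set $N=\lceil R/\delta\rceil$ and $M'=2NQ$. Let $\mathcal D$ be the set of tests at the points of a finite $\gamma$-net of $[0,R]^K$ in the maximum norm. Our linear program is

$$\nu=\max\Big\{h(w,\theta)-W\max_{D\in\mathcal D}D(h)\ :\ h\in\mathcal P,\ \ h([\psi(s)],0)\le1+\epsilon\text{ for all affordable }s\Big\}.\tag{7}$$

Its size is bounded in terms of $\epsilon$ and $M$, and it does not involve $\sigma$. A primal solution gives a landscape, and a dual solution gives an upper bound on $f$.

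**Lemma 5.** $1\le\nu\le(1+O(\epsilon))/\rho(I)$.

*Proof.* The constant $1$ is feasible, so $\nu\ge1$. Let $h$ be optimal. Its largest test in $\mathcal D$ is nonnegative, so $h(w,\theta)\ge\nu$. Since $h\le1+dLR$, that test is at most $dLR/W=\eta/2$. Tests are $(Q+1)dL$-Lipschitz in $z$, so all tests of $h$ are at most $\eta$. Let $H^*$ be given by Lemma 4.

We build a landscape for $I$ with $NQ+1$ labels. There are $N$ labels of each class $j\le Q$, and one rare label $0$. For an array $x$, let $x_i^{(j)}$ be the mean of row $i$ over class $j$. Put

$$u_{kj}=\sum_{i\in k}\frac{b_i}{B_k\beta_i}\,x_i^{(j)},\qquad t_k=\sum_{i\in k}\frac{b_i}{B_k\beta_i}\,\frac{x_{i0}}{NQ}.$$

The landscape function is the DR function $x\mapsto H^*(u,t)$.

*Balance.* A level $x$ gives $u=[z]$ and $t=z/(NQ)$ for some $z$. If $\Sigma>R/2$, the function is locally constant. Otherwise all $t_k<\delta$. By (c), the function then depends locally only on $\bar u+[t]$, which depends only on the row sums of $x$.

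*Planted value.* For $i\in k$, plant the price $s_{kj}b_i$ on class $j$ and $NQ\vartheta_kb_i$ on the rare label. Divide these prices by $1+3\epsilon$, and plant $0$ on $Z$. By (5) the budget is respected.

We have $\phi_i(s_{kj})=\hat\phi_i(s_{kj})\ge w_{kj}$. Since $NQ\vartheta_k\le M'$, (4) gives $\phi_i(NQ\vartheta_k)\ge(1-\epsilon)NQ\theta_k$; for short users this is trivial. The planted point thus has $(u,t)\ge(1-4\epsilon)(w,\theta)$. By (1) and (a), its value is at least $(1-4\epsilon)\min\{\nu-6\epsilon,2\}$.

*Level values.* Given feasible $p$, put

$$s_k=\Big\lceil\sum_{i\in k}\frac{b_i}{B_k}\lceil p_i/b_i\rceil_A\Big\rceil_A.$$

This vector is affordable. By Jensen's inequality for the piecewise linear extension of $\psi_k$, the array $[F(p)]$ has $z\le(1+\epsilon)\psi(s)$. By (b) and (c), its value is $H^*((1+\frac1{NQ})[z],0)$. By (1) and (a), this is at most $(1+\epsilon)^2(1+8\epsilon)$.

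Consequently

$$\rho(I)\le\frac{(1+\epsilon)^2(1+8\epsilon)}{(1-4\epsilon)\min\{\nu-6\epsilon,2\}}.$$

If the minimum were $2$, the right side would be below $0.58$, contrary to Corollary 1. The lemma follows. □

Let $\Lambda=\max_iF_i(B)\sigma(\{i\})$. Then $\Lambda\le OPT$.

**Lemma 6.** *There is a function $\ell(p)=\ell_0+\sum_i\ell_i(p_i)$ on $P^n$ such that $f\le\ell$ and*

$$\mathbb E_{p\sim y}\,\ell(p)\le(1+O(\epsilon))V/\rho(I).$$

*Each $\ell_i(p_i)$ has an unbiased estimator of absolute value at most $Cn\Lambda$, computable in time $C\,\mathrm{poly}(n)$. Here $C$ depends only on $\epsilon$ and $M$.*

*Proof.* Define caps $m_i$ and floors $x_i^0\le m_i$ as follows.

| User | $m_i$ | $x_i^0$ |
|---|---|---|
| in $Z$ | $F_i(b_i/\epsilon)$ | $m_i$ |
| short, outside $Z$ | $F_i(M_ib_i)$ | $\epsilon\beta_i$ |
| long, outside $Z$ | $1$ | $\epsilon\beta_i$ |

For $v=(v_i)_{i\notin Z}\ge0$, let $\Gamma(v)$ be the value of $G$ at the point with coordinates $\chi_{m_i}(\beta_iv_i)$ outside $Z$ and $m_i$ on $Z$. This is a DR function. Put $V'=(1+10\epsilon)V$.

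*Step 1: candidates bound $\Gamma$.* Let $s$ be affordable and $i\in k$. Since $s_k\le M'$, the cap for short users and (4) for long users give

$$\chi_{m_i}\big(\beta_i(\psi_k(s_k)+2\epsilon)\big)\le\frac{F_i(s_kb_i)+2\epsilon F_i(b_i)}{1-\epsilon}\le\frac{1+2\epsilon}{1-\epsilon}F_i\big((s_k+2\epsilon)b_i\big).$$

By (1),

$$\Gamma\big((\psi_{k(i)}(s_{k(i)})+2\epsilon)_i\big)\le V'.\tag{8}$$

The all-ones vector is affordable, so $\Gamma(2\epsilon\mathbf 1)\le V'$ and $G(x^0)\le V'$.

*Step 2: a regular function.* Fix $p\in P^n$ and draw labels $\lambda_i$ for its prices. With $\xi$ uniform on $[\epsilon,2\epsilon]$, define

$$H(u,t)=\mathbb E_\xi\,\Gamma\big((\xi+u_{k(i)\lambda_i}+t_{k(i)}e_i(p_i))_i\big),$$

$$U(p)=V'+\epsilon^2\sum_{i\notin Z}e_i(p_i)\,\partial_i\Gamma(\epsilon\mathbf 1).$$

By (1), $\sum_i\partial_i\Gamma(\epsilon\mathbf 1)\le V'/\epsilon$. Hence $\mathbb E_yU\le(1+\epsilon)V'$, and every first derivative of the integrand defining $H$ lies in $[0,U/\epsilon^2]$.

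On that integrand, $\sum_{k,j}\partial_{kj}$ acts as differentiation in $\xi$. Integrating over $\xi$ gives $\sum_{k,j}\partial_{kj}\partial_cH\ge-U/\epsilon^3$ for every variable $c$. All summands are nonpositive, so each obeys the same bound. Thus $H/U$ is $L$-regular. By (8), its approximation from Lemma 3 is feasible in (7).

*Step 3: duality.* Linear programming duality gives a distribution $\pi$ on $\mathcal D$, independent of $p$ and $\lambda$, such that

$$h(w,\theta)\le\nu+W\,\mathbb E_{D\sim\pi}D(h)$$

for all feasible $h$. By Lemma 3 and the choice of $\gamma$,

$$H(w,\theta)\le(\nu+2\epsilon)U(p)+W\,\mathbb E_{D\sim\pi}D(H).\tag{9}$$

Put $g_i(z)=\mathbb E_\xi\,\partial_i\Gamma((\xi+z_{k(l)})_l)$, which does not depend on $p$ or $\lambda$. The two kinds of tests of $H$ equal

$$\sum_{i\in k}g_i(z)\big(\mathbf 1[\lambda_i=j]-\mathbf 1[\lambda_i=j']\big),\qquad\sum_{i\in k}g_i(z)\big(e_i(p_i)-1\big).$$

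After averaging over labels, both are separable in $p$. Both have nonpositive mean under $y$.

*Step 4: comparison with $f$.* Let $x_i=\max\{x_i^0,\min\{F_i(p_i),m_i\}\}$. On $Z$ this is $m_i$. For $i\in k$, the definitions of labels and excess give

$$x_i\le\min\big\{m_i,\ (1+\epsilon)\beta_i\big(w_{k\lambda_i}+\theta_ke_i(p_i)\big)\big\}.$$

By (6) and (1), $G(x)\le(1+3\epsilon)H(w,\theta)$. Applying (2) and (9), and averaging over labels, we get $f(p)\le\ell(p)$ for

$$\ell(p)=(1+3\epsilon)\big((\nu+2\epsilon)U(p)+W\,\mathbb E_{\lambda,D}D(H)\big)+\sum_i\partial_iG(x^0)\,(F_i(p_i)-m_i)_+ .$$

The quantity $(F_i(p_i)-m_i)_+$ is at most $\epsilon m_ip_i/b_i$ on $Z$. Outside $Z$, it is at most $\epsilon^2\beta_is_i(p_i)$ for short users and is zero for long users. Its mean is therefore at most $2\epsilon x_i^0$. By (1), the last sum has mean at most $2\epsilon V'$. Lemma 5 now gives the stated bound on $\mathbb E_y\ell$.

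*Step 5: estimation.* Each $\partial_iG$ is the mean of a random marginal value in $[0,\sigma(\{i\})]$. So $\partial_i\Gamma$, $g_i(z)$ and $\partial_iG(x^0)(F_i(p_i)-m_i)_+$ have unbiased estimators in $[0,\Lambda]$. Finally, $e_i\le2n/\epsilon^2$ on $P$. □

### 4.3 How to Choose $M$?

Let $M^{(1)}=1$, and let $M^{(l+1)}$ be the value of $M'$ that belongs to $M=M^{(l)}$. This sequence depends only on $\epsilon$.

**Lemma 7.** *For every market and every $y\in Y$, some $M^{(l)}$ with $l\le\epsilon^{-5}$ is good.*

*Proof.* The drops $\phi_i'(M^{(l)})-\phi_i'(M^{(l+1)})$ are nonnegative, and their sum over $l$ is at most $\phi_i'(1)\le1$. So for some $l\le\epsilon^{-5}$, their sum over users with weights $b_i$ is at most $\epsilon^5B$. By Markov's inequality, the users whose drop exceeds $\epsilon^3$ have weight at most $\epsilon^2B$. □

All constants are now bounded in terms of $\epsilon$ alone.

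### 4.4 The Pricing Strategy

We use Zinkevich's bound for online gradient ascent [19]. Suppose that a compact convex set $Y$ has diameter at most $\Delta$, and that $g^1,\dots,g^J$ are arbitrary vectors of norm at most $\Omega$. Then projected gradient steps of size $\Delta/(\Omega\sqrt J)$ satisfy

$$\frac1J\sum_{l=1}^J\langle g^l,y-y^l\rangle\le\frac{\Delta\Omega}{\sqrt J}\qquad\text{for every }y\in Y.$$

**Algorithm 1.** *MarketPricing*$(I,\sigma,\epsilon)$

```
y ← any point of Y
repeat J times
    find a good scale M and form the types
    record the candidate p^s for every affordable s
    solve (7) and its dual
    estimate the vector (ℓ_i(p)), for all users i and p in P
    move y along this vector and project onto Y
return the recorded candidate of largest estimated spread
```

**Theorem 2.** *For every $\epsilon>0$ there is a randomized algorithm that, for every market $I$ with concave curves and every monotone submodular $\sigma$, returns feasible prices of expected spread at least $(\rho(I)-\epsilon)OPT$. It runs in time $C(\epsilon)\,n^{O(1)}$, where the exponent is an absolute constant.*

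*Proof.* Scale an optimal price vector by $1-\epsilon$ and round it up into $P$. The result $p^*$ is feasible and has $f(p^*)\ge(1-\epsilon)OPT$. Its point masses form an element $y^*\in Y$.

The diameter of $Y$ is at most $\sqrt{2n}$. By Lemma 6, the estimated vectors have norm at most $C(\epsilon)n^2\Lambda$. Hence $J=C'(\epsilon)n^5$ rounds make the average regret at most $\epsilon\Lambda$. Each projection is onto a product of simplices with one linear constraint, and takes polynomial time.

By Hoeffding's inequality, polynomially many samples estimate every $\ell_i(p)$ within $\epsilon\Lambda/n$. They also estimate every candidate's spread within $\epsilon\Lambda$. For the latter, use

$$G(x)=\sum_ix_i\,\mathbb E\big[\sigma(S_{<i}\cup\{i\})-\sigma(S_{<i})\big],$$

where $S_{<i}=S\cap\{1,\dots,i-1\}$. For feasible prices each sampled term lies in $[0,\Lambda]$. We can make all estimates correct simultaneously with probability $1-\epsilon$.

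Suppose that they are. Let $V^*$ be the largest spread of a recorded candidate. In round $l$, Lemma 6 gives

$$f(p^*)\le(1+O(\epsilon))\frac{V^*}{\rho(I)}+\langle\ell^l,y^*-y^l\rangle,$$

where $\ell^l$ is that round's vector $(\ell_i(p))$. The last term averages to at most $3\epsilon\Lambda\le3\epsilon\,OPT$. So $V^*\ge(\rho(I)-O(\epsilon))OPT$, and the returned candidate loses at most $2\epsilon\Lambda$ more. Rescale $\epsilon$. □

Since $\rho(I^r)\ge\rho(I)$, Theorems 1 and 2 give matching bounds on the replicas of every market.

The guarantee also holds in the discrete setting of [17] with $m\ge n/\epsilon$ pieces. Scale the prices by $1-\epsilon$ and round them up to multiples of $B/m$, losing a further factor $1-\epsilon$.

**IC Model and LT Model.** In these models we estimate marginal values from random live-edge graphs [9]. A sampled marginal value is at most $n\le n\,\sigma(\{i\})$. Polynomially more samples therefore suffice, and Theorem 2 holds without an oracle for $\sigma$.

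**Step Curves.** Let $I^+$ be obtained from $I$ by replacing each curve with its least concave majorant.

**Corollary 2.** *Suppose that each $F_i$ is an explicitly given nonzero, nondecreasing, right-continuous step function with finitely many jumps, all at prices at most $\epsilon B$. For fixed $\epsilon$, the ratio $\rho(I^+)-2\epsilon$ is achievable in polynomial time. Theorem 1 holds for $I$ with $\rho(I^+)$ in place of $\rho(I)$.*

*Proof.* Apply Theorem 2 to $I^+$ and scale the prices by $1-\epsilon$. Lower any price beyond its last breakpoint to that breakpoint. Then use pipage rounding [1,3].

While two prices lie strictly inside linear pieces, transfer money between them. The objective is convex along this transfer, so one price can be moved to a breakpoint without loss. Round the last such price up, at a cost of at most $\epsilon B$. Each curve equals its majorant at the breakpoints, including $0$. This proves the first claim.

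On $I^r$, the same rounding shows that the two optima differ by a factor of at most $1-\epsilon/r$. The spread under the step curves never exceeds the spread under their majorants. So the lower bound for $I^+$ transfers to $I$. □

## 5 Evaluations

We evaluate $\rho(I)$ analytically for the curves

$$F_i(p)=\min\{p/\tau_i,1\}^{\alpha_i},\qquad \tfrac12\le\alpha_i\le1.$$

The two extreme exponents give the square-root and linear curves of [17].

**Theorem 3.** *Let $T,\mu>0$. For each $i$, let $c_i$ maximize $(1-e^{-Tc})^{1/\alpha_i}-\mu c$ over $c\ge0$. Suppose that*

$$\sum_i\tau_ic_i=\sum_i\tau_i(1-e^{-Tc_i})^{1/\alpha_i}=B.$$

*Then $\rho(I)\ge1-e^{-T}$. Equality holds if every $c_i\le1/2$.*

*Proof. Lower bound.* Consider one user in a landscape. Let $q=1/\alpha_i\in[1,2]$, let $X$ be the planted acceptance probability at a uniform label, and let $x=x_i(T)<1$ in (3). We claim that

$$x^q-\mu\,\mathbb EX^q\le(1-e^{-Tc_i})^q-\mu c_i.\tag{10}$$

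The right side is nonnegative, so assume $x>0$. Then $T=\int_0^xdz/\mathbb E(X-z)_+$. For $a\in(x,1]$ put

$$\Psi(v)=\int_0^x\frac{(v-z)_+}{(a-z)^2}\,dz,\qquad\text{so that}\quad\Psi(a)=\ln\frac a{a-x}.$$

On $(0,x)$ the function $\Psi''$ increases, and $\Psi(0)=\Psi'(0)=0$. Hence $\Psi(v)/v^2$ increases there, and so does $\Psi(v)/v^q$.

On $[x,1]$ the function $\Psi$ is affine, so $v\Psi'(v)-q\Psi(v)$ is nonincreasing. Its value at $v=a$ is

$$\frac x{a-x}-q\ln\frac a{a-x},$$

which is positive for $a$ near $x$. Choose $a$ to be a zero of this expression, or $a=1$ if there is none. Then $\Psi(v)/v^q$ is maximized on $(0,1]$ at $v=a$.

Put $c=\mathbb EX^q/a^q$. By Cauchy–Schwarz,

$$\Psi(a)^2=\Big(\int_0^x\frac{dz}{a-z}\Big)^2\le T\,\mathbb E\Psi(X)\le Tc\,\Psi(a).$$

Hence $x\le a(1-e^{-Tc})$. The left side of (10) is thus at most $a^q((1-e^{-Tc})^q-\mu c)$, which proves the claim.

Multiply (10) by $\tau_i$ and sum over the users of $I^r$. The planted budget gives $\sum\tau_i\mathbb EX_i^{1/\alpha_i}\le rB$. So the prices $\tau_ix_i(T)^{1/\alpha_i}$ sum to at most $\mu rB+(1-\mu)rB=rB$, and Lemma 2 applies.

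*Upper bound.* Ignore users with $c_i=0$, and first suppose that the $c_i$ are rational. Plant the price $\tau_i$ on a fraction $c_i$ of the labels of user $i$, and $0$ on the rest. Let $u_i$ and $u_i'$ be the means of row $i$ over these two sets. Take

$$H=\sum_i\omega_i\big(1-(1-u_i)(1-u_i')^{1/c_i-1}\big),\qquad\omega_i>0.$$

Differentiation shows that $H$ is balanced, and that it has the DR signs because $c_i\le1/2$. Its planted value is $\sum\omega_i$. Its level value is

$$\sum_i\omega_i\big(1-(1-F_i(p_i))^{1/c_i}\big),$$

which is concave in $p$. Choose the weights so that all its partial derivatives are equal at $p_i=\tau_i(1-e^{-Tc_i})^{1/\alpha_i}$. This point spends the budget exactly, so it is optimal. Its value is $(1-e^{-T})\sum\omega_i$.

To make $H$ twice differentiable on the boundary, multiply its arguments by a factor tending to $1$ from below. For irrational $c_i$, approximate from below by rationals. In both cases the gaps converge to $1-e^{-T}$. □

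The maximization hypothesis is easy to check. The function $\Phi(c)=(1-e^{-Tc})^{1/\alpha}$ is first convex and then concave. So a point $c>0$ with $\Phi'(c)=\mu$ and $\Phi(c)\ge\mu c$ is a maximizer.

For a common exponent $\alpha$ and budget share $c=B/\sum_i\tau_i\le1/2$, this gives

$$\rho(I)=1-(1-c^\alpha)^{1/c}\qquad\text{whenever}\qquad-(1-c^\alpha)\ln(1-c^\alpha)\le\alpha c^\alpha.$$

**Table 1.** Guarantees for several markets, rounded to three decimals.

| Exponents | Budget share | Zhang et al. [17] | Corollary 1 | Exact $\rho(I)$ |
|---|---|---|---|---|
| $1$ | 0.25 | 0.632 | 0.684 | 0.684 |
| $3/4$ | 0.4 | 0.632 | 0.751 | 0.826 |
| $3/4$ | 0.5 | 0.632 | 0.781 | 0.836 |
| $2/3$ | 0.5 | 0.632 | 0.794 | 0.863 |
| $2/3$ and $1$ | 0.468 | 0.632 | 0.766 | 0.817 |

The last row takes $T=1.7$, with $c_i=1/2$ for the users of exponent $2/3$. This determines $\mu\approx0.825$, and $c_i\approx0.425$ for the linear users. The budget equations then hold when the first group carries about $57.3\%$ of $\sum_i\tau_i$.

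## 6 Conclusion

The guarantee $1-1/e$ for concave pricing can be replaced, in each market, by the strictly larger ratio $\rho(I)$. One algorithm attains all these ratios to within $\epsilon$. None of them can be improved on large replicas with subexponentially many value queries.

Our constant $C(\epsilon)$ is of tower type, and we do not know whether a polynomial dependence on $1/\epsilon$ is possible. We also leave open the optimal ratio of each market when the network is given explicitly.

## References

1. Ageev, A., Sviridenko, M.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8 (2004)
2. Alon, N., Fischer, E., Krivelevich, M., Szegedy, M.: Efficient testing of large graphs. Combinatorica 20 (2000)
3. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. 40 (2011)
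4. Chen, W., Wu, R., Yu, Z.: Scalable lattice influence maximization. arXiv:1802.04555
5. Chen, W., Zhang, W., Zhao, H.: Gradient method for continuous influence maximization with budget-saving considerations. arXiv:1911.09100
6. Feldman, M., Naor, J., Schwartz, R.: A unified continuous greedy algorithm for submodular maximization. In: FOCS (2011)
7. Filmus, Y., Schwartz, R., Smal, A.V.: Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553
8. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
9. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD (2003)
10. Kuhnle, A.: Submodular ground-set pruning: monotone tightness and a non-monotone separation. arXiv:2605.04428
11. Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. 3 (1978)
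12. Pedramfar, M., Aggarwal, V.: From linear to linearizable online optimization: random actions, adaptive adversaries, and feedback models. arXiv:2405.00065
13. Raghavendra, P., Steurer, D.: How to round any CSP. In: FOCS (2009)
14. Seddighin, S.: Maximizing social influence in almost linear time. arXiv:2609.36236
15. Soma, T., Yoshida, Y.: Maximizing monotone submodular functions over the integer lattice. arXiv:1503.01218
16. Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. 42 (2013)
17. Zhang, B., Qian, Z., Li, W., Lu, S.: Pricing strategies for maximizing viral advertising in social networks. In: DASFAA, LNCS 9050, pp. 418–434 (2015)
18. Zhang, Z.: Budget-independent influence maximization in nearly linear time. arXiv:2609.23604
19. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)
20. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790
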